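# A birthday-problem proof of convergence for the backward simulation smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the Godsill–Doucet–West theorem that the backward simulation particle smoother has mean-squared error of order $1/N$. The hypotheses are theirs: positive bounded importance weights, and a square-integrability condition on the transition density. The filter may use any unbiased selection scheme with conditionally independent parents, including multinomial, residual and stratified selection. The idea is that the smoother behaves as an exact rejection sampler until it inspects some particle twice, so that its error is controlled by the birthday bound. The same argument proves the filtering theorem with explicit constants. With these constants, the backward recursion in the smoothing theorem is Minkowski's inequality for the running time of the exact sampler. No earlier convergence result is used.

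**Key words:** backward simulation; birthday problem; coupling; particle filters; rejection sampling; state-space models

## 1 Introduction

Our purpose is to give a short proof of the convergence theorem of Godsill, Doucet & West (2004) for Monte Carlo smoothing. The setting is the state-space model

$$
\begin{aligned}
x_t&\sim f(x_t|x_{t-1}) &&\text{hidden Markov chain}\\
y_t&\sim g(y_t|x_t) &&\text{conditionally independent observations}
\end{aligned}
$$

with states in $\mathbb R^{n_x}$ and a fixed record $y_{1:T}$. We let $x_0$ be a fixed dummy state, so that $f(x_1|x_0)$ is the initial density. Write $\pi_{t|s}$ and $\pi_{t:T|s}$ for the laws of $x_t$ and $x_{t:T}$ given $y_{1:s}$, and $\pi_{t+1|t}(x)=\int f(x|z)\,\pi_{t|t}(dz)$ for the predictive density. The joint smoothing distribution is built backwards from the filtering distributions:

$$
\pi_{t:T|T}(dx_{t:T})=\pi_{t+1:T|T}(dx_{t+1:T})\,
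\frac{f(x_{t+1}|x_t)\,\pi_{t|t}(dx_t)}{\pi_{t+1|t}(x_{t+1})}. \tag{1}
$$

The backward simulation smoother samples from (1) with particle approximations in place of the $\pi_{t|t}$. Godsill *et al.* (2004, Theorem 2) state a mean-squared error bound for it, with a backward recursion for the constant. Douc, Garivier, Moulines & Olsson (2011) pointed out that the original proof contains a mistake. Its induction hypothesis concerns fixed test functions, but is applied to a function of the particles.

The valid proofs known to us track that dependence analytically. Douc *et al.* (2011) expand the error as a telescoping sum of ratios involving random kernels, apply a Hoeffding inequality for ratios, and then add the error of the backward draws. Dau & Chopin (2023) extend this argument to other backward kernels. Del Moral, Doucet & Singh (2010) use a martingale decomposition of an unnormalized smoothing measure. The rate $1/N$ is therefore known, and our contribution is the proof.

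We use no error decomposition, random test function, ratio estimate or concentration inequality. The filter and smoother are written together as one nested rejection sampler. If each particle reuses its random numbers, this sampler is the particle method. If it receives new ones at every inspection, the sampler is exact. The two agree until a particle is inspected twice, and the only estimates needed are a geometric series and a union bound. This one argument treats the filter, the smoother and the noise of the backward draws, and it produces the original recursion term for term.

The ingredients have precedents. Accept–reject steps appear in particle filtering in Hürzeler & Künsch (1998) and Künsch (2005). Douc *et al.* (2011) use them to speed up the backward pass, and Dau & Chopin (2023) study the resulting running time. Coupling a particle system with an independent tree until a collision occurs is the interaction graph method of Graham & Méléard (1997); see Del Moral, Patras & Rubenthaler (2009) for related tree expansions of particle filters. Comparing two programs that agree until a repeat is standard in cryptography (Bellare & Rogaway, 2006), and passing from two samples to a mean-squared error is standard in propagation of chaos (Sznitman, 1991). We have not seen these ideas combined to prove convergence of a smoother.

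Section 2 states the algorithms and theorems. Section 3 gives the whole proof for multinomial selection, and Appendix A adapts the coupling to the other schemes. Sections 4 and 5 show by example that two broader readings of the theorem are false. Section 6 discusses the scope of the method.

## 2 Filtering and smoothing with particles

The filter produces, for $t=1,\dots,T$, a generation of $N$ particles $x_t^{(i)}$ with normalized weights $w_t^{(i)}$. Particle $i$ selects a parent index $A_t^{(i)}$ in generation $t-1$; at $t=1$ the parent is $x_0$. Given the parents, the particles are drawn independently. A particle whose parent has state $z$ is drawn from an importance distribution $q_t(dx|z)$ and weighted in proportion to

$$
G_t(z,x)\propto \frac{g(y_t|x)f(x|z)\,dx}{q_t(dx|z)}.
$$

The filtering approximation is $\pi^N_{t|t}=\sum_i w_t^{(i)}\delta_{x_t^{(i)}}$.

Throughout, selection satisfies the following condition, given the earlier generations:

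$$
A_t^{(1)},\dots,A_t^{(N)}\ \text{are independent},\qquad
\frac1N\sum_{i=1}^N P\big(A_t^{(i)}=j\big)=w_{t-1}^{(j)}\quad\text{for all } j. \tag{2}
$$

Multinomial selection is the identically distributed case. Residual and stratified selection also satisfy (2) (Douc, Cappé & Moulines, 2005).

**Algorithm 1 – Backward simulation**

- Draw $\widetilde x_T$ from $\pi^N_{T|T}$.
- For $t=T-1,\dots,1$, set $\widetilde x_t=x_t^{(i)}$ with probability proportional to $w_t^{(i)}f(\widetilde x_{t+1}|x_t^{(i)})$.

Let $\pi^N_{t:T|T}$ be the empirical measure of $N$ realizations of $\widetilde x_{t:T}$, drawn independently given the filter. Write $(\mu,\phi)=\int\phi\,d\mu$ and $\|\phi\|=\sup|\phi|$. For a random variable $L$, write $\|L\|_2=(EL^2)^{1/2}$.

**Assumption 1** *For each $t$, the Radon–Nikodym derivative defining $G_t$ exists and is positive and bounded.*

We scale the weights so that $0<G_t\le1$. Bayes' rule then reads

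$$
\int_z\pi_{t-1|t-1}(dz)\,q_t(dx|z)\,G_t(z,x)=\alpha_t\,\pi_{t|t}(dx) \tag{3}
$$

for a constant $\alpha_t\in(0,1]$. Define

$$
c_{0|0}=0,\qquad c_{t|t}^{1/2}=\frac{2}{\alpha_t}\Big(4+c_{t-1|t-1}^{1/2}\Big). \tag{4}
$$

These constants depend on neither $N$ nor $T$.

**Theorem 1** *Under Assumption 1, with selection as in (2), for every $t$, every $N\ge1$ and every bounded measurable $\phi$,*

$$
E\Big[\big((\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big)^2\Big]\le c_{t|t}\frac{\|\phi\|^2}{N}.
$$

For the smoother, put $\overline f(x)=\sup_z f(x|z)$.

**Assumption 2** *For $2\le t\le T$, $\ \big(\pi_{t|T},(\overline f/\pi_{t|t-1})^2\big)<\infty$.*

**Theorem 2** *Under Assumptions 1 and 2, with selection as in (2), for every $t\in\{1,\dots,T\}$, every $N\ge1$ and every bounded measurable function $\phi$ of $x_{t:T}$,*

$$
E\Big[\big((\pi^N_{t:T|T},\phi)-(\pi_{t:T|T},\phi)\big)^2\Big]\le c_{t|T}\frac{\|\phi\|^2}{N},
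$$

*where the $c_{t|t}$ are the constants (4) of Theorem 1 and, for $t<T$,*

$$
c_{t|T}^{1/2}=c_{t+1|T}^{1/2}+2\,c_{t|t}^{1/2}
\left(\pi_{t+1|T},\Big(\frac{\overline f}{\pi_{t+1|t}}\Big)^2\right)^{1/2}. \tag{5}
$$

This is the theorem of Godsill *et al.* (2004), who leave the values of $c_{t|t}$ unspecified. By monotonicity of (5), it also holds with any larger filtering constants.

Positivity of the weights rules out degenerate ratios. Almost surely $f(x|z)>0$ for a particle $x$ with parent $z$, so Algorithm 1 is well defined. Also, $\pi_{t|t}$ and $\pi_{t|T}$ have the same null sets, and by (3) and induction a fixed null set almost surely contains no particle of generation $t$. Hence, under Assumption 2, $0<\overline f<\infty$ almost surely at every particle of generations $2,\dots,T$.

## 3 Convergence using nested rejection sampling

In this section selection is multinomial. We first record the output and the cost of a rejection loop.

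**Lemma 1** *Consider independent, identically distributed trials, each with a candidate $\xi$ and a cost $C\ge0$. A trial is accepted with conditional probability $r(\xi)$, where $p=E\,r(\xi)>0$. The first accepted candidate has law $r(\xi)P(d\xi)/p$, and the total cost $S$ up to and including that trial satisfies $\|S\|_2\le2\|C\|_2/p$.*

**Proof.** Trial $k$ is reached with probability $(1-p)^{k-1}$, independently of its own outcome and cost. Summing over $k$ gives the law. By Minkowski's inequality and $(1-p)^{1/2}\le1-p/2$,

$$
\|S\|_2\le\|C\|_2\sum_{k\ge1}(1-p)^{(k-1)/2}\le 2\|C\|_2/p. \qquad\blacksquare
$$

### 3.1 One algorithm in two modes

**Algorithm 2 – Nested rejection sampling**

- $\mathsf{Draw}(t)$. If $t=0$, return $x_0$. Otherwise pick $i$ uniformly from $\{1,\dots,N\}$, obtain $(x,W)$ from $\mathsf{Particle}(t,i)$, and accept with probability $W$. Repeat until acceptance, and return $x$.
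- $\mathsf{Particle}(t,i)$. Obtain $z$ from $\mathsf{Draw}(t-1)$, sample $x\sim q_t(\cdot|z)$, and return $(x,G_t(z,x))$.
- $\mathsf{Path}(t)$. If $t=T$, return $\mathsf{Draw}(T)$. Otherwise obtain $x_{t+1:T}$ from $\mathsf{Path}(t+1)$. Keeping it fixed, obtain candidates $x_t$ from $\mathsf{Draw}(t)$ until one is accepted, each with probability $f(x_{t+1}|x_t)/\overline f(x_{t+1})$. Return $x_{t:T}$.

We call $(t,i)$ the *label* of a call to $\mathsf{Particle}$. The *cost* of a run is its total number of calls to $\mathsf{Particle}$, nested calls included.

Each call to $\mathsf{Particle}$ reads its random numbers from a *seed*, an infinite sequence of independent uniform variables. The seed supplies the indices and acceptance decisions of its $\mathsf{Draw}(t-1)$ loop, and the sample $x$. Nested calls to $\mathsf{Particle}$ have their own seeds. Random numbers used outside all such calls are always new. We assign seeds in two ways.

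- In *recycled mode* there is one independent seed for each label, and every call with that label reads it from the beginning.
- In *fresh mode* every call receives a new independent seed.

**Recycled mode is the particle method.** Here $\mathsf{Particle}(t,i)$ always returns the same pair, which we take as particle $i$ of generation $t$ and its unnormalized weight. By Lemma 1, $\mathsf{Draw}(t)$ chooses among these particles in proportion to their weights. The seeds of generation $t+1$ are independent of each other and of the earlier seeds, so that generation is obtained by multinomial selection and importance sampling. By Lemma 1 again, given the filter, successive outer calls to $\mathsf{Draw}(t)$ are independent samples from $\pi^N_{t|t}$, and successive outer calls to $\mathsf{Path}(t)$ are independent realizations of $\widetilde x_{t:T}$ from Algorithm 1.

**Fresh mode is exact.** Here successive outer calls are unconditionally independent, and their laws and costs are as follows.

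**Lemma 2** *In fresh mode, under Assumption 1, $\mathsf{Draw}(t)$ has output law $\pi_{t|t}$ and a cost $L_t$ with $\|L_t\|_2\le c_{t|t}^{1/2}/4$. If Assumption 2 also holds, $\mathsf{Path}(t)$ has output law $\pi_{t:T|T}$ and a cost $L_{t:T}$ with $\|L_{t:T}\|_2\le c_{t|T}^{1/2}/4$.*

**Proof.** For $\mathsf{Draw}$, use induction from $t=0$. Each trial of $\mathsf{Draw}(t)$ starts from an independent $z\sim\pi_{t-1|t-1}$ and has cost distributed as $1+L_{t-1}$. By (3) and Lemma 1, the acceptance probability is $\alpha_t$, the output law is $\pi_{t|t}$, and

$$
\|L_t\|_2\le\frac2{\alpha_t}\big(1+\|L_{t-1}\|_2\big).
$$

This is the recursion (4) divided by 4.

For $\mathsf{Path}$, use induction downwards from $t=T$. Given $x_{t+1:T}$, the last loop proposes from $\pi_{t|t}$ and has acceptance probability $\pi_{t+1|t}(x_{t+1})/\overline f(x_{t+1})$, which is almost surely positive by Assumption 2. Lemma 1 and (1) give the output law. Apply the cost bound of Lemma 1 conditionally, and average its square over $x_{t+1}\sim\pi_{t+1|T}$. Minkowski's inequality then gives

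$$
\|L_{t:T}\|_2\le\|L_{t+1:T}\|_2+2\|L_t\|_2
\left(\pi_{t+1|T},\Big(\frac{\overline f}{\pi_{t+1|t}}\Big)^2\right)^{1/2}.
$$

This is the recursion (5) divided by 4. ■

### 3.2 The birthday bound

**Lemma 3** *Make a fixed number of successive outer calls to $\mathsf{Draw}(t)$, or to $\mathsf{Path}(t)$, and let $M$ be their total cost in fresh mode. The probabilities of any event concerning the outputs differ between the two modes by at most $E[M(M-1)]/(2N)$.*

**Proof.** Run both modes with the same outer random numbers. In the fresh run, give the first call with each label the seed that this label has in the recycled run, and give later calls new seeds. Every call still receives an independent, unread seed, so this is a valid fresh run. The two runs are identical unless a label is repeated in the fresh run.

If that run makes a $k$th call to $\mathsf{Particle}$, its index is uniform given everything read before it is picked. It therefore repeats an earlier label with conditional probability at most $(k-1)/N$. Hence

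$$
P(\text{some label is repeated})\le\sum_{k\ge1}P(M\ge k)\frac{k-1}{N}=\frac{E[M(M-1)]}{2N}. \qquad\blacksquare
$$

### 3.3 Proof of Theorems 1 and 2

For Theorem 1 use $\mathsf{Draw}(t)$, with $\pi=\pi_{t|t}$ and $c=c_{t|t}$. For Theorem 2 use $\mathsf{Path}(t)$, with $\pi=\pi_{t:T|T}$ and $c=c_{t|T}$. In both cases $c\ge64$. We may take $\|\phi\|=1$. Put $\psi=\phi-(\pi,\phi)$, so that $|\psi|\le2$.

Make two calls, with outputs $X$ and $X'$. In fresh mode, Lemma 2 gives $E[\psi(X)\psi(X')]=0$ and $EM^2\le c/4$, and clearly $M\ge2$. The product $\psi(X)\psi(X')$ lies in an interval of length 8. By Lemma 3, in recycled mode,

$$
E[\psi(X)\psi(X')]\le8\cdot\frac{c/4-2}{2N}=\frac{c-8}{N}. \tag{6}
$$

For $\mathsf{Draw}(t)$, the left side of (6) equals $E[(\pi^N_{t|t},\psi)^2]$, which proves Theorem 1. For $\mathsf{Path}(t)$, expanding the square of the average over $N$ exchangeable trajectories gives

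$$
E\big[(\pi^N_{t:T|T},\psi)^2\big]
=\frac1N E[\psi(X)^2]+\frac{N-1}{N}E[\psi(X)\psi(X')]
\le\frac4N+\frac{c-8}{N}\le\frac cN.
$$

This proves Theorem 2. ■

## 4 Example 1: The filtering constants cannot be arbitrary

One might hope that (5) holds with every choice of constants for which the filtering bound is true. This fails already for $T=1$.

Take $q_1=f$ standard normal and $g$ constant in the state. The particles are an independent sample from $\pi_{1|1}$, so the filtering bound holds with constant 1. Algorithm 1 resamples them with replacement. For $\phi(x)=\operatorname{sign}(x)$, its mean-squared error is $(2-1/N)/N$, which exceeds $1/N$ when $N\ge2$. The original statement must therefore be read with suitable filtering constants, such as (4).

## 5 Example 2: The filtering bound alone is not enough

The original proof uses the filter only through the conclusion of Theorem 1. No argument of that kind can succeed.

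Take $T=2$, with $g$ constant in the state and $f(\cdot|z)$ standard normal for every $z$. The two states are independent, and $\overline f/\pi_{2|1}=1$. Identify a standard normal variable with an infinite sequence of independent uniform variables, by a measure-preserving bijection defined off null sets. Generate an infinite array of independent uniforms. Let $x_1^{(i)}$ be its $i$th row and $x_2^{(j)}$ its $j$th column, for $i,j\le N$, all with equal weights.

Each generation is an independent sample from the exact filtering distribution, so the filtering bound holds with constant 1. Let $\phi(x_1,x_2)$ indicate that the two sequences have an entry in common. Then $(\pi_{1:2|2},\phi)=0$. But every row meets every column, so $(\pi^N_{1:2|2},\phi)=1$ for every $N$. Some hypothesis on how the generations are linked, such as the construction in Section 2, is necessary.

## 6 Discussion

The proof gives each hypothesis a direct meaning. Assumption 1 allows the importance weights to serve as acceptance probabilities. Assumption 2 says exactly that the number of trials in each exact backward loop has a finite second moment. The constant $c_{1|T}/16$ bounds the mean-square cost of one exact trajectory.

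Making $n$ calls instead of two in Lemma 3 gives a further conclusion under the hypotheses of Theorem 2. The joint law of $n$ smoothed trajectories is within $n^2c_{1|T}/(32N)$, in total variation, of the law of $n$ independent exact trajectories.

The analytical methods give more in other directions. For bounded likelihoods and weights, Douc *et al.* (2011) obtain exponential tail bounds without Assumption 2, and under mixing conditions they obtain marginal bounds that are uniform in time. Our constants grow at least exponentially with $T$. We also make no claim for selection schemes outside (2), such as systematic or tree-based selection, or the biased selection of auxiliary filters. For systematic selection, even the conditional variance bound behind the usual proof of Theorem 1 can fail (Douc *et al.*, 2005).

## A Proof for residual, stratified and other independent selection

Lemmas 1 and 2 do not involve the selection scheme. We define a recycled mode for any scheme satisfying (2) and prove Lemma 3 for it. Section 3.3 then applies unchanged.

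The *record* of a call to $\mathsf{Particle}(t,i)$ consists of its output and the list of indices picked by its $\mathsf{Draw}(t-1)$ loop. The list ends with the parent, and is empty if $t=1$.

Run the given filter and attach a record to each particle. Its output is the particle's state and unnormalized weight. Its list consists of the rejected indices of an independent rejection loop on generation $t-1$, followed by the actual parent $A_t^{(i)}$. In a rejection loop the accepted index is independent of the rejected list. Hence (2) implies:

> **(R)** Given the earlier records, the $N$ records of generation $t$ are independent. The average of their laws is the law of the record made by a newly seeded call acting on the stored generation $t-1$.

For $0\le s\le T$, define *mode $s$*, with law $P_s$, as follows. A call to $\mathsf{Particle}(t,i)$ with $t>s$ receives a new seed. A call with $t\le s$ replays its stored record: it calls $\mathsf{Particle}(t-1,j)$ for each listed $j$ in turn, and returns the stored output. Mode $0$ is fresh mode. Mode $T$ samples from the given filter and its smoother, and serves as recycled mode.

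Number the calls to $\mathsf{Particle}$ in the order in which they start, and say that a call is a *repeat* if its label has occurred before. For $k\le\infty$, let $D_s^k$ be the event that no repeat in generations $1,\dots,s$ occurs before call $k$. We claim that, for $s\ge1$,

$$
P_s(H\cap D_s^k)\le P_{s-1}(H\cap D_{s-1}^k) \tag{7}
$$

in each of two cases:

- $k=\infty$, and $H$ is the event that the run ends with its outputs in a given set;
- $k<\infty$, and $H$ is determined by the generations of the first $k$ calls and the indices of those among them that lie in generations below $s$.

To see this, note that in mode $s$ every index of generation $s$ is picked with new random numbers. Condition on the records of generations below $s$. Modify the run so that each repeat in generation $s$ uses an independent copy of that label's record. Nothing changes until such a copy is read, so the probability of $H\cap D_s^k$ is unchanged. By (R), the modified run has the law of mode $s-1$ once the indices of generation $s$ are ignored. The event $H\cap D_{s-1}^k$ does not involve those indices and contains $H\cap D_s^k$. This proves (7).

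Let $H_{k,t}$ be the event that call $k$ occurs and lies in generation $t$, and let $H'_{k,t}$ be the event that it is also a repeat. Then

$$
P_T(H'_{k,t}\cap D_T^k)\le P_t(H'_{k,t}\cap D_t^k)
\le\frac{k-1}{N}P_t(H_{k,t}\cap D_t^k)
\le\frac{k-1}{N}P_0(H_{k,t}).
$$

The first and last inequalities iterate (7). The middle one holds because, in mode $t$, each index of generation $t$ is uniform given the preceding run. Summing over the generation $t$ and position $k$ of the first repeat gives

$$
P_T(\text{some repeat})\le\sum_{k\ge1}\frac{k-1}{N}P_0(M\ge k)=\frac{E[M(M-1)]}{2N}.
$$

Finally, for an event $H$ concerning the outputs, iterating (7) with $k=\infty$ gives $P_T(H,\text{ no repeat})\le P_0(H)$. Thus

$$
P_T(H)-P_0(H)\le \frac{E[M(M-1)]}{2N}.
$$

Modes $0$ and $T$ both terminate almost surely, so applying this also to the complementary set of outputs proves Lemma 3. ■

## References

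BELLARE, M. & ROGAWAY, P. (2006). The security of triple encryption and a framework for code-based game-playing proofs. In *Advances in Cryptology – EUROCRYPT 2006*, 409–426. Berlin: Springer.

DAU, H.-D. & CHOPIN, N. (2023). On backward smoothing algorithms. *Ann. Statist.* **51**, 2145–2169. arXiv:2207.00976.

DEL MORAL, P., DOUCET, A. & SINGH, S. S. (2010). A backward particle interpretation of Feynman–Kac formulae. *ESAIM: Math. Model. Numer. Anal.* **44**, 947–975. arXiv:0908.2556.

DEL MORAL, P., PATRAS, F. & RUBENTHALER, S. (2009). Tree based functional expansions for Feynman–Kac particle models. *Ann. Appl. Probab.* **19**, 778–825.

DOUC, R., CAPPÉ, O. & MOULINES, E. (2005). Comparison of resampling schemes for particle filtering. In *Proc. 4th Int. Symp. on Image and Signal Processing and Analysis*, 64–69. arXiv:cs/0507025.

DOUC, R., GARIVIER, A., MOULINES, E. & OLSSON, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* **21**, 2109–2145.

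GODSILL, S. J., DOUCET, A. & WEST, M. (2004). Monte Carlo smoothing for nonlinear time series. *J. Am. Statist. Assoc.* **99**, 156–168. Theorem numbers refer to the preprint of 7 July 2003.

GRAHAM, C. & MÉLÉARD, S. (1997). Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.* **25**, 115–132.

HÜRZELER, M. & KÜNSCH, H. R. (1998). Monte Carlo approximations for general state-space models. *J. Comp. Graph. Statist.* **7**, 175–193.

KÜNSCH, H. R. (2005). Recursive Monte Carlo filters: algorithms and theoretical analysis. *Ann. Statist.* **33**, 1983–2021.

SZNITMAN, A.-S. (1991). Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464, 165–251. Berlin: Springer.
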